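# Least-Squares Learning of Volterra Series from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence models are usually trained on overlapping windows cut from one long record. For a nonlinear model with $d$ parameters and window length $n$, existing guarantees treat the windows as a process with mixing time $n$, and they need at least of order $nd$ samples. We remove the factor $n$ for Volterra series, that is, polynomials of a sliding window. For independent inputs and any fixed degree, the empirical covariance is bounded below after $O(d+n\log n)$ steps, and this is optimal. For degree two or more, least squares then has excess risk $O(d/N)$ after $N$ steps, even when the model is misspecified. The main tool is a lower-tail bound for mixing processes in which the mixing time multiplies the rank of the spectral density instead of the dimension. It also covers correlated Gaussian inputs and overlapping patches of a single image.

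## 1 Introduction

A model of a time series is typically fit by sliding a window of length $n$ along the data. Neighboring examples share all but one of their inputs, so the standard theory of dependent data credits the learner with one example every $n$ steps. With $d$ parameters, its guarantees begin at trajectory length $N\gtrsim nd$. Under misspecification, its worst-case risk bound is of order $nd/N$. A process that repeats each example $n$ times shows that neither factor of $n$ can be dropped in general; see [11] for minimax bounds. Determining which learning problems really need mixing is a standing question [22].

Volterra series are a natural test case. A Volterra series of degree $k$ and memory $n$ is a polynomial of degree at most $k$ in the last $n$ inputs. With $p$ input channels it has $d=\binom{np+k}{k}$ parameters, and such series approximate every time-invariant system with fading memory [1]. For $k=1$ the design matrix is Toeplitz, and nearly linear sample bounds are known. For $k\ge2$ the features are dependent and can be heavy-tailed. To our knowledge, the best sufficient trajectory length has been of order $nd$, against the trivial lower bound $d$.

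This paper closes the gap. For fixed degree and independent inputs, the sample covariance dominates half of the population covariance once $N\gtrsim d+n\log n$, and both terms are necessary. For $k\geq 2$, the excess risk of least squares is then $O(d/N)$. The label can be any noisy function of the window with four moments. Thus $N$ overlapping windows, which use $N+n-1$ inputs, give the same rate as $N$ independent windows, which use $nN$.

Our starting point is the analysis of temporal difference learning by Tu and Recht [16]. They control quadratic features along a trajectory in three steps: reduce to independent samples by blocking, apply a one-sided bound that needs no upper-tail concentration, and verify its hypothesis by hypercontractivity. We carry out these steps *one frequency at a time*. The Fourier coefficients of a block of polynomial features are again polynomials, so hypercontractivity still applies. Moreover, all delayed copies of a monomial coincide at a given frequency, up to a phase. Each frequency therefore sees only about $d/n$ dimensions, which cancels the factor $n$ lost to blocking.

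### 1.1 Related Work

For independent samples, Koltchinskii and Mendelson [7] bound the smallest eigenvalue under a small-ball condition. Oliveira [12] obtains the sharp rate under a fourth-moment condition, and Zhivotovskiy [20] gives dimension-free versions. Tu and Recht [16] extend [7] to mixing processes by blocking [19].

Later work removes the mixing time from the leading term of the risk in well-specified problems [14, 15, 21], or replaces it by a long-run noise variance [23, 24]. In all these results the burn-in is at least the dimension times a block length, an excitation window or the norm of a dependency matrix. For sliding windows that is at least of order $nd$. We improve the burn-in, and we show that the long-run variance carries no factor $n$ either. For quadratic Volterra filters, Kekatos and Giannakis [6] prove a restricted isometry property from $O(s^2\log n)$ samples at sparsity $s$. For a dense filter this is $O(d^2\log n)$.

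For linear filters with independent light-tailed inputs, bounds that are linear in $d$ up to logarithms appear in [2] and, by way of [8], in [13]. The logarithm in our lower bound has the same origin as the one in the norm of a random Toeplitz matrix [9]. Controlling Toeplitz matrices through spectral estimates is classical (see [18]), and our tapered blocks are those of Welch's estimator [17]. The rank of the spectral density is familiar in econometrics as the number of dynamic factors [3]. Our contribution is to combine this structure with one-sided bounds. The result has no extra logarithms and does not depend on the conditioning of the spectrum.

## 2 A Sample Covariance Bound for Processes of Low Spectral Rank

Throughout, $C$ and $c$ denote positive universal constants, and $C_k$ depends only on $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm.

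Let $(\phi_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^d$ with finite fourth moments. Put
$$\mu=\mathbb E\phi_0,\qquad \Sigma=\mathbb E\phi_0\phi_0^\top,\qquad \widehat\Sigma=\frac1N\sum_{t=1}^N\phi_t\phi_t^\top,\qquad \Gamma(\ell)=\mathrm{Cov}(\phi_\ell,\phi_0).$$
The mixing coefficient $\beta(\ell)$ is the total variation distance between the joint law of $(\phi_t)_{t\le0}$ and $(\phi_t)_{t\ge\ell}$ and the product of their laws. Fix $\delta\in(0,1)$. We make three assumptions.

**(A1) Moments.** There is $K\ge1$ such that $\mathbb EZ^4\le K(\mathbb EZ^2)^2$ for every *filter* $Z=\sum_t\langle a_t,\phi_t\rangle$, where the sum is finite and the $a_t$ are deterministic.

**(A2) Block length.** The integer $m\ge1$ satisfies $\sum_{\ell\ge m}\sqrt{\beta(\ell)}\le\delta/(KdN)$.

**(A3) Spectral rank.** There is $r\geq1$ such that $S(\omega)=\sum_{\ell\in\mathbb Z}\Gamma(\ell)e^{-\mathrm i\omega\ell}$ has rank at most $r$ for every $\omega$.

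These assumptions survive restriction to the range of $\Sigma$ and invertible linear changes of coordinates. In the proofs of the upper bounds we therefore take $\Sigma=I$. In that normalization,
$$\|\Gamma(\ell)\|\le2\sqrt{K\beta(\ell)}\qquad(\ell\ge1).\tag{2.1}$$
To see this, fix unit vectors $v,v'$ and couple the pair $(\langle v,\phi_\ell\rangle,\langle v',\phi_0\rangle)$ with an independent pair, so that they differ with probability at most $\beta(\ell)$. Then apply Hölder's inequality and (A1). In particular, the series in (A3) converges absolutely.

We use two known tools.

**Lemma 2.1** (Yu [19]). *Let $V_1,\dots,V_B$ be functions of the process on successive time intervals, each starting at least $m$ steps after the previous one ends. Their joint law is within $B\beta(m)$, in total variation, of the product of their laws.*

**Lemma 2.2** (after [12, 20]). *Let $W_1,\dots,W_B$ be i.i.d. positive semidefinite matrices with mean $Q\preceq I$ and $\operatorname{tr}Q\le s$. Suppose that $\mathbb E(v^\top W_1v)^2\le K(v^\top Qv)^2$ for all $v$. For $x>0$, set $\varepsilon=\sqrt{K(s+x)/B}$. With probability at least $1-2e^{-x}$,*
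$$\frac1B\sum_{b=1}^BW_b\succeq Q-10\varepsilon I.$$

Appendix A proves Lemma 2.2 in this form. The main result of this section follows.

**Theorem 2.3.** *Under (A1)–(A3), with probability at least $1-\delta$,*
$$\widehat\Sigma\succeq\left(1-C\sqrt{\frac{Km\,(r+\log(2m/\delta))}{N}}\right)\Sigma.$$

For independent data, $m=1$ and $r=d$ recover Oliveira's bound. The choice $r=d$ is always allowed and gives the usual product of dimension and mixing time. In general, $d$ enters only through (A2).

We first set up the frequency decomposition. Taking $C\ge4$, we may assume that $N\ge16m$. Define a window on the integers by
$$w(t)=\sin\frac{\pi t}{2m}\quad(0\le t\le2m),\qquad w(t)=0\quad\text{otherwise}.$$
Then $\sum_tw(t)^2=m$, and $\sum_{b\in\mathbb Z}w(t-bm)^2=1$ for every $t$. Let $M=4m$ and $\omega_j=2\pi j/M$ for $j\in\mathbb Z_M$. Set
$$Y_{b,j}=\frac1{\sqrt M}\sum_tw(t)e^{-\mathrm i\omega_jt}\phi_{bm+t},\qquad W_{b,j}=\operatorname{Re}(Y_{b,j}Y_{b,j}^*),\qquad Q_j=\mathbb EW_{b,j}.$$
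By Parseval's identity,
$$\sum_jW_{b,j}=\sum_tw(t)^2\phi_{bm+t}\phi_{bm+t}^\top,\qquad\sum_jQ_j=mI.\tag{2.2}$$

The matrix $Q_j$ need not have low rank, because a finite window mixes frequencies. The next lemma gives each frequency its own norm, in which $Q_j$ has trace $O(r)$. Summed over frequencies, these norms cost only a constant factor.

**Lemma 2.4.** *There are positive definite matrices $R_j\succeq Q_j$ such that*
$$\operatorname{tr}(R_j^{-1}Q_j)\le12r\quad\text{for all }j,\qquad\sum_jR_j\preceq45mI.$$

*Proof.* Let $\widehat w(\omega)=\sum_tw(t)e^{-\mathrm i\omega t}$ and $\kappa_h=|\widehat w(\omega_h)|/M$. Write $|h|$ for the distance from $h$ to $0$ in $\mathbb Z_M$. The absolute second differences of $w$ sum to at most $2m(\pi/2m)^2+\pi/m\le9/m$. Taking second differences multiplies $\widehat w(\omega_h)$ by $-4\sin^2(\omega_h/2)$, whose modulus is at least $|h|^2/m^2$. Hence
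$$\kappa_h\le\min\{1/2,\;3/|h|^2\},\qquad\sum_h\kappa_h\le5.\tag{2.3}$$

Let $\gamma(\ell)=\sum_tw(t+\ell)w(t)$. This is bounded by $m$ and vanishes for $|\ell|>2m-2$. We have
$$\mathbb E(Y_{b,j}-\mathbb EY_{b,j})(Y_{b,j}-\mathbb EY_{b,j})^*=\frac1M\sum_\ell\gamma(\ell)e^{-\mathrm i\omega_j\ell}\,\Gamma(\ell).$$
Since $|\widehat w(\omega)|^2=\sum_\ell\gamma(\ell)e^{-\mathrm i\omega\ell}$, we also have
$$\sum_h\kappa_{j-h}^2S(\omega_h)=\frac1M\sum_\ell\gamma(\ell)e^{-\mathrm i\omega_j\ell}\sum_{q\in\mathbb Z}\Gamma(\ell+qM).$$
The two expressions differ in norm by at most $\frac12\sum_{\ell>2m}\|\Gamma(\ell)\|$. By (2.1) and (A2), this is at most $1/d$.

Put $S_h=\operatorname{Re}S(\omega_h)$, which is positive semidefinite with rank at most $2r$. Taking real parts and restoring the mean gives
$$Q_j=M\kappa_j^2\mu\mu^\top+\sum_h\kappa_{j-h}^2S_h+E_j,\qquad\|E_j\|\le1/d.\tag{2.4}$$
Now define, using first powers of the weights,
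$$R_j=Q_j+I+\sum_h\kappa_{j-h}S_h.$$

Whenever $0\preceq A\preceq R_j$, we have $\operatorname{tr}(R_j^{-1}A)\le\operatorname{rank}A$. This applies to $A=M\kappa_j^2\mu\mu^\top\preceq Q_j$ and to each $A=\kappa_{j-h}S_h$. Also $\operatorname{tr}(R_j^{-1}E_j)\le1$, because $R_j\succeq I$. Therefore
$$\operatorname{tr}(R_j^{-1}Q_j)\le1+2r\sum_h\kappa_h+1\le12r.$$

Finally, $\sum_hS_h=M\sum_q\Gamma(qM)\preceq2MI$ by (2.1) and (A2). With (2.2) and (2.3), this gives $\sum_jR_j\preceq(m+4m+40m)I$. ∎

*Proof of Theorem 2.3.* Let $B=\lfloor(N-m)/(3m)\rfloor$, so that $3Bm\ge N-4m$ and $B\ge N/(4m)$. The windows $b=0,\dots,3B-1$ lie inside $[1,N]$. Split them into three classes according to $b\bmod3$. Within a class they are identically distributed and at least $m$ steps apart.

For real $v$, the quantity $v^\top W_{b,j}v$ is a sum of squares of two filters. By Minkowski's inequality and (A1),
$$\mathbb E(v^\top W_{b,j}v)^2\le K(v^\top Q_jv)^2.$$
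By Lemma 2.4, independent copies of $R_j^{-1/2}W_{b,j}R_j^{-1/2}$ thus satisfy the hypotheses of Lemma 2.2 with $s=12r$. Take $x=\log(48m/\delta)$ and $\varepsilon=\sqrt{K(12r+x)/B}$.

In each class, take a union bound over $j$ for independent windows, and transfer the resulting event by Lemma 2.1. The total failure probability is at most $6Me^{-x}+3B\beta(m)\le\delta$. Outside this event,
$$\sum_{b=0}^{3B-1}W_{b,j}\succeq3B(Q_j-10\varepsilon R_j)\qquad\text{for every }j.$$
Summing over $j$ and using (2.2) and Lemma 2.4,
$$N\widehat\Sigma\succeq\sum_{b=0}^{3B-1}\sum_jW_{b,j}\succeq3Bm(1-450\varepsilon)I.$$
Since $\widehat\Sigma\succeq0$, it follows that $\widehat\Sigma\succeq(1-4m/N-450\varepsilon)I$, which implies the claim. ∎

Stacking delayed copies of a process raises its dimension but leaves its spectral rank unchanged.

**Corollary 2.5.** *Let $z_t\in\mathbb R^r$ be stationary, satisfy (A1), and have mixing coefficients $\beta_z$. Let $\phi_t=(z_t,\dots,z_{t-n+1})$. Suppose that $\sum_{\ell\ge m_0}\sqrt{\beta_z(\ell)}\le\delta/(KnrN)$ and*
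$$N\ge CK(n+m_0)\Big(r+\log\frac{2(n+m_0)}\delta\Big).$$
*Then $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-\delta$.*

*Proof.* Every filter of $\phi$ is a filter of $z$, and $\beta(\ell)\le\beta_z(\ell-n+1)$ for $\ell\ge n$. The spectral densities satisfy $S(\omega)=H(\omega)S_z(\omega)H(\omega)^*$, where $H(\omega)$ stacks the matrices $e^{-\mathrm i\omega a}I_r$ for $0\le a<n$. Apply Theorem 2.3 with $m=n+m_0$. ∎

## 3 Moments, Rank and Mixing of Volterra Features

We now verify the assumptions for Volterra series. Let $u_t\in\mathbb R^p$ be the input. Let $\phi_t$ list all $d=\binom{np+k}k$ monomials of degree at most $k$ in the entries of $(u_t,\dots,u_{t-n+1})$. We consider two kinds of input.

- **Independent inputs.** All entries of all $u_t$ are i.i.d., with a finite moment of order $4k$.
- **Gaussian inputs.** The process $(u_t)$ is stationary and Gaussian, possibly correlated across time and channels.

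For independent inputs, let $K_0\ge1$ satisfy $\mathbb Ef(u)^4\le K_0(\mathbb Ef(u)^2)^2$ for a single entry $u$ and all univariate polynomials $f$ of degree at most $k$. Such a constant exists because these polynomials form a finite-dimensional space.

**Proposition 3.1.** *Assumption (A1) holds with $K=(16K_0)^k$ for independent inputs and with $K=9^k$ for Gaussian inputs.*

*Proof.* Every filter is a polynomial $Z$ of degree at most $k$ in finitely many inputs. In the Gaussian case, hypercontractivity [5] states that
$$\|Z\|_q\le(q-1)^{k/2}\|Z\|_2\qquad(q\ge2).\tag{3.1}$$
Take $q=4$. The independent case is a standard induction, given in Appendix B. ∎

**Proposition 3.2.** *Whenever (A2) holds, (A3) holds with $r=kd/n$.*

*Proof.* Call a monomial *anchored* if it involves an entry of $u_t$, and let $z_t$ list the anchored monomials. Every nonconstant coordinate of $\phi_t$ is a delayed coordinate of $z_t$. As in Corollary 2.5, the rank of $S(\omega)$ is therefore at most the dimension of $z_t$.

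Each monomial involves at most $k$ of the $n$ lags. By symmetry, every lag is involved in the same number of monomials. Hence at most $kd/n$ monomials are anchored. ∎

For regression we need the block length of the features and the labels $y_t\in\mathbb R$ together.

**Proposition 3.3.** *Let $(u_t,y_t)$ be stationary. The process $(\phi_t,y_t)$ satisfies the inequality in (A2) in each of the following cases.*

1. *The inputs are independent, $y_t$ is a fixed function of $(u_s,e_s)_{t-n<s\le t}$ for i.i.d. noise $(e_s)$ independent of the inputs, and $m=n$.*
2. *The mixing coefficients of $(u_t,y_t)$ are at most $A\rho^\ell$, with $A\ge1$ and $0<\rho<1$, and*
$$m=n+\left\lceil\frac2{1-\rho}\log\frac{2AKdN}{\delta(1-\rho)}\right\rceil.$$

*Proof.* In the first case $\beta(\ell)=0$ for $\ell\ge n$. In the second, $\beta(\ell)\le A\rho^{\ell-n+1}$ for $\ell\geq n$. Sum the geometric series, using $1-\sqrt\rho\ge(1-\rho)/2$. ∎

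## 4 Least Squares on Overlapping Windows

Let $(\phi_t,y_t)$ be stationary with finite fourth moments. Let $\theta_\star$ minimize the risk $\mathbb E(y_0-\langle\theta,\phi_0\rangle)^2$, and define the residuals $\xi_t=y_t-\langle\theta_\star,\phi_t\rangle$. Optimality gives $\mathbb E\phi_t\xi_t=0$. We do not assume that the residuals are martingale differences.

The least-squares estimator $\widehat\theta$ minimizes $\sum_{t=1}^N(y_t-\langle\theta,\phi_t\rangle)^2$. Its excess risk is
$$\mathcal E=(\widehat\theta-\theta_\star)^\top\Sigma(\widehat\theta-\theta_\star).$$

### 4.1 Features of low spectral rank

In this subsection, $\phi$ satisfies (A1) and (A3), and the coefficients in (A2) are those of the joint process $(\phi_t,y_t)$. We also assume that
$$N\ge CKm(r+\log(2m/\delta))\tag{4.1}$$
for a large enough $C$. With $\Sigma=I$, define the contribution of window $b$ to the noise by
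$$G_b=\sum_{t=1}^Nw(t-bm)^2\phi_t\xi_t.$$

**Lemma 4.1.** *If $\mathbb E|G_b|^2\le mV$ for all $b$, then $\mathcal E\le288V/(\delta N)$ with probability at least $1-2\delta$.*

*Proof.* By Theorem 2.3, $\widehat\Sigma\succeq I/2$ with probability at least $1-\delta$. On this event, the normal equations give $\mathcal E\le4|\sum_bG_b|^2/N^2$.

Each $G_b$ has mean zero, and at most $2N/m$ windows meet $[1,N]$. Split these according to $b\bmod3$. If the terms in a class were independent, their sum would have second moment at most $2NV$. Its squared norm would then exceed $8NV/\delta$ with probability at most $\delta/4$.

Applying Lemma 2.1 to the three classes adds at most $2N\beta(m)\le\delta/4$. Hence $|\sum_bG_b|^2\le72NV/\delta$ with probability at least $1-\delta$. ∎

The triangle inequality only gives $V$ of order $md$. The frequency decomposition replaces $d$ by $r$ here too.

**Theorem 4.2.** *With probability at least $1-2\delta$, we have $\mathcal E\le C\Lambda\,mr/(\delta N)$ in either of the following cases.*

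1. *The process $(\xi_t)$ satisfies (A1) with constant $K_\xi$, and $\Lambda=\sqrt{KK_\xi}\,\|\xi_0\|_2^2$.*
2. *For some $q\ge2$, every filter $Z$ of $\phi$ satisfies $\|Z\|_{2q}^2\le L_q\|Z\|_2^2$, and $\Lambda=L_q(4m)^{1/q}\|\xi_0\|_4^2$.*

*Proof.* Fix $b$. Define $\Xi_j$ in the same way as $Y_{b,j}$, with $\xi_t\mathbf 1\{1\le t\le N\}$ in place of $\phi_t$. Parseval's identity gives
$$G_b=\sum_jY_{b,j}\overline{\Xi_j},\qquad\sum_j|\Xi_j|^2\le\sum_tw(t)^2\xi_{bm+t}^2.$$
Let $\zeta_j=|R_j^{-1/2}Y_{b,j}|^2$. This is a sum of squares of filters of $\phi$, and $\mathbb E\zeta_j\le12r$ by Lemma 2.4. For a real unit vector $v$, the Cauchy–Schwarz inequality gives
$$\langle v,G_b\rangle^2\le\Big(\sum_jv^\top R_jv\Big)\sum_j\zeta_j|\Xi_j|^2.$$
Therefore $|G_b|^2\le45m\sum_j\zeta_j|\Xi_j|^2$.

In case 1, Minkowski's inequality gives $\|\zeta_j\|_2\le12r\sqrt K$ and $\||\Xi_j|^2\|_2\le\sqrt{K_\xi}\,\mathbb E|\Xi_j|^2$. In case 2, it gives $\|\zeta_j\|_q\le12rL_q$, and
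$$\Big\|\max_j\zeta_j\Big\|_2\le12rL_q(4m)^{1/q},\qquad\Big\|\sum_j|\Xi_j|^2\Big\|_2\le m\|\xi_0\|_4^2.$$
In both cases Cauchy–Schwarz yields $\mathbb E\sum_j\zeta_j|\Xi_j|^2\le12\Lambda mr$. Apply Lemma 4.1 with $V=540\Lambda mr$. ∎

### 4.2 Volterra series

We can now state our main theorem.

**Theorem 4.3.** *Let $\phi_t$ be the Volterra features of independent or Gaussian inputs, with $K$ as in Proposition 3.1. Let $m\ge n$ satisfy (A2) for $(\phi_t,y_t)$, and put $\tau=m/n$. Suppose that*
$$N\ge CK\tau\big(kd+n\log(2m/\delta)\big).\tag{4.2}$$
*Then $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-\delta$. With probability at least $1-2\delta$,*
$$\mathcal E\le\Lambda\,\frac{\tau d}{\delta N},$$
*where one may take*

- *(a) $\Lambda=C_k\sqrt K\,\|\xi_0\|_4^2$ for independent inputs and $k\ge2$;*
- *(b) $\Lambda=(C\log2m)^k\|\xi_0\|_4^2$ for Gaussian inputs;*
- *(c) $\Lambda=Ck\sqrt{KK_\xi}\,\|\xi_0\|_2^2$ for either kind of input, if $(\xi_t)$ satisfies (A1) with constant $K_\xi$.*

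Some remarks help to read the bound. Take independent inputs and $k\ge2$, and let the label be any noisy function of the window. Then $\tau=1$ by Proposition 3.3, and $d\ge n^2/2$. At constant confidence, the theorem says that
$$N\gtrsim d\quad\Longrightarrow\quad\mathcal E\lesssim\|\xi_0\|_4^2\,\frac dN.$$
The constants depend only on $k$ and $K_0$.

For correlated Gaussian inputs, $\tau$ stays bounded as long as the mixing time of $(u_t,y_t)$ is $O(n)$. The covariance $\Sigma$ may be arbitrarily ill-conditioned. Part (c) removes the logarithm in (b) when, for example, the label is a polynomial of a fixed degree $k'\ge k$ in jointly Gaussian inputs and noise. In that case $K_\xi=9^{k'}$.

The factor $1/\delta$ comes from Markov's inequality in Lemma 4.1. If the residuals are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, a chi-squared tail bound on the event $\widehat\Sigma\succeq\Sigma/2$ gives $\mathcal E\le C\sigma^2(d+\log(1/\delta))/N$ instead.

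Part (a) needs one more estimate. It says that the features of distinct windows are nearly orthogonal, however much the windows overlap.

**Lemma 4.4.** *For independent inputs, normalized so that $\Sigma=I$, we have $\mathbb E\langle\phi_t,\phi_s\rangle^2\le C_kKd$ whenever $t\ne s$.*

*Proof.* The inner product does not depend on the choice of orthonormal basis. Take the basis $h_\alpha$ of products of univariate orthonormal polynomials with total degree at most $k$, and write $h_{\alpha,t}$ for its value on window $t$. Then
$$\mathbb E\langle\phi_t,\phi_s\rangle^2=\sum_{\alpha,\alpha'}\mathbb E\big[h_{\alpha,s}h_{\alpha',s}h_{\alpha,t}h_{\alpha',t}\big].$$
By Hölder's inequality and (A1), each term is at most $K$ in absolute value. It remains to count the nonzero terms.

Let $A$ and $A'$ be the sets of input entries appearing in $h_{\alpha,s}$ and $h_{\alpha',s}$. With $\ell=t-s$, the other two factors use the time shifts $A+\ell$ and $A'+\ell$. A term vanishes if some entry belongs to exactly one of these four sets.

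Split $A\cup A'$ into maximal progressions $a,a+\ell,a+2\ell,\dots$. The first element of a progression belongs to neither $A+\ell$ nor $A'+\ell$. In a nonzero term it must therefore lie in $A\cap A'$. So there are at most $k$ progressions, each of length at most $2k$.

This leaves at most $(2knp+1)^k$ choices for $A\cup A'$. For each choice there are at most $(k+1)^{4k}$ pairs $(\alpha,\alpha')$. Since $(np+1)^k\le k!\,d$, the total is at most $C_kd$. ∎

*Proof of Theorem 4.3.* Proposition 3.2 gives $mr=\tau kd$. Thus (4.2) is the condition (4.1), and Theorem 2.3 gives the covariance bound. Part (c) is case 1 of Theorem 4.2. Part (b) is case 2 with $q=1+\log(4m)$, since (3.1) gives $L_q=(2q-1)^k$.

For (a), write $G_b=\sum_tc_t\phi_t\xi_t$, where $0\le c_t\le1$ and $\sum_tc_t\le m$. By Minkowski's inequality, $\||\phi_t|^2\|_2\le\sqrt K d$. Hölder's inequality and Lemma 4.4 then give
$$\mathbb E|G_b|^2\le\|\xi_0\|_4^2\sum_{t,s}c_tc_s\|\langle\phi_t,\phi_s\rangle\|_2\le\sqrt K\,\|\xi_0\|_4^2\big(md+C_km^2\sqrt d\big).\tag{4.3}$$
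For $k\ge2$ we have $d\ge n^2/2$, and so $m\sqrt d\le\sqrt2\,\tau d$. Apply Lemma 4.1. ∎

### 4.3 Patches of a single image

The argument does not use the ordering of time. Index independent inputs by $t\in\mathbb Z^D$. Let $\phi_t$ list the $d=\binom{n^Dp+k}k$ monomials of degree at most $k$ in the patch $t-\{0,\dots,n-1\}^D$. Let $y_t$ have four moments and be a fixed function of the inputs and of independent i.i.d. noise in that patch. We observe $(\phi_t,y_t)$ on a cube of side $T$, so that $N=T^D$.

**Theorem 4.5.** *Let $k\ge2$. There is $C'$, depending only on $k$, $K_0$ and $D$, such that if $N\ge C'(d+n^D\log(1/\delta))$, then with probability at least $1-2\delta$,*
$$\mathcal E\le C'\|\xi_0\|_4^2\,\frac d{\delta N}.$$

*Proof.* Take $m=n$, use the window $\prod_{a=1}^Dw(t_a)$, and let $b$ and $j$ be multi-indices. Distinct windows whose indices agree modulo $3$ in every coordinate depend on disjoint inputs and noise. They are therefore independent.

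Every nonconstant monomial is a translate of one that involves lag $0$ along each axis. Permuting the lags along each axis at random shows that at most $r=(k/n)^Dd$ monomials have this property. This bounds the spectral rank.

In Lemma 2.4 the weights $\kappa_h$ become products, with sum at most $5^D$. Since $\Gamma(\ell)=0$ for $\max_a|\ell_a|\ge n$, we have $E_j=0$ and $\sum_hS_h\preceq(4n)^DI$. The same construction gives
$$\sum_jQ_j=n^DI,\qquad\sum_jR_j\preceq(25n)^DI,\qquad\operatorname{tr}(R_j^{-1}Q_j)\le3\cdot5^Dr.$$

For large $C'$ we have $T\ge16Dn$. With $B=\lfloor(T-n)/(3n)\rfloor$, this gives $(3Bn/T)^D\ge3/4$. Apply Lemma 2.2 to each of the $3^D$ classes of $B^D$ windows and each of the $(4n)^D$ frequencies, with $x=\log(2(12n)^D/\delta)$. Since $n^Dr=k^Dd$ and $d\ge n^{2D}/2$, a large $C'$ ensures that $10\cdot25^D\varepsilon\le1/3$. Summing over frequencies gives $\widehat\Sigma\succeq I/2$ with probability at least $1-\delta$.

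The proof of Lemma 4.4 applies to any shift $\ell\in\mathbb Z^D\setminus\{0\}$, with $n^Dp$ in place of $np$. So (4.3) holds with $n^D$ in place of $m$, and
$$\mathbb E|G_b|^2\le C_k\sqrt K\,\|\xi_0\|_4^2\,n^Dd.$$
At most $2^DN/n^D$ windows meet the cube. Markov's inequality in each of the $3^D$ classes finishes the proof, as in Lemma 4.1. ∎

## 5 Lower Bounds

We show that both terms of (4.2) are needed, and that no estimator improves on the rate $d/N$.

**Proposition 5.1.** *Let the input entries be i.i.d. $\mathcal N(0,1)$, and let $k\ge1$.*

1. *If $n\ge C$ and $N\le c(d+n\log n)$, then $\mathbb P(\widehat\Sigma\succeq\Sigma/2)\le1/10$.*
2. *Let the residuals be i.i.d. $\mathcal N(0,\sigma^2)$, independent of the inputs. For every estimator there is a $\theta_\star$ such that $\mathcal E\ge c\sigma^2d/N$ with probability at least $1/2$.*

*Proof of part 1.* The matrix $\Sigma$ is invertible, so the claim is clear when $N<d$. Otherwise $n\le N\le2cn\log n$. We use only the linear features of one channel, whose covariance is $I_n$.

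Identify the $T=N+n-1\le2N$ relevant input times with $\mathbb Z_T$, and let $\widehat u$ be the unitary Fourier transform of the inputs. For $0<h<T/2$, the variables $|\widehat u_h|^2$ are independent exponentials of mean one.

For a frequency $h_0$, take the complex unit vector $v_a=n^{-1/2}e^{2\pi\mathrm ih_0a/T}$, $0\le a<n$. Extending the sum over $t$ to the whole circular convolution gives
$$v^*\widehat\Sigma v\le\frac TN\sum_{h\in\mathbb Z_T}\nu_h|\widehat u_h|^2,\qquad\sum_h\nu_h=1,\qquad0\le\nu_h\le\frac T{4n|h-h_0|^2}.$$
With $L=\lceil100T/n\rceil$, the weights with $|h-h_0|>L$ sum to at most $1/200$.

For large $n$, the range $0<h<T/2$ contains at least $n/500$ disjoint intervals of $2L+1$ frequencies. Call an interval *quiet* if $|\widehat u_h|^2\le1/100$ throughout it. These events are independent. Each has probability at most $1/2$ and at least $e^{-5(2L+1)}$, which exceeds $n^{-1/2}$ for small $c$. So for large $n$ a quiet interval exists with probability at least $0.98$.

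Condition on which interval is the first quiet one, and let $h_0$ be its center. Every $|\widehat u_h|^2$ has conditional mean at most $2$. Hence $v^*\widehat\Sigma v$ has conditional mean at most $2(1/100+2/200)=0.04$. By Markov's inequality, it reaches $1/2$ with conditional probability at most $0.08$. ∎

*Proof of part 2.* This is the usual Bayesian argument. Normalize $\Sigma=I$ and draw $\theta_\star\sim\mathcal N(0,\sigma^2I/N)$. The posterior is Gaussian with covariance $\sigma^2(\widehat\Sigma+I)^{-1}/N$.

With probability at least $3/4$ we have $\operatorname{tr}\widehat\Sigma\le4d$, and then at least $d/2$ eigenvalues of $\widehat\Sigma$ are at most $8$. On this event, Anderson's inequality shows that the posterior error of any estimator stochastically dominates $\sigma^2\chi^2_{\lceil d/2\rceil}/(9N)$. For small $c$, this exceeds $c\sigma^2d/N$ with probability at least $2/3$. ∎

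The factor $\tau$ cannot be dropped either, already for $k=1$.

**Proposition 5.2.** *Let $p\ge2$ and $u_t=m_0^{-1/2}\sum_{a=0}^{m_0-1}g_{t-a}$, where the $g_t$ are i.i.d. $\mathcal N(0,I_p)$. Then*
$$\mathbb P(\widehat\Sigma\succeq\Sigma/2)\le\frac{4N}{(p-1)m_0}.$$

*Proof.* Choose $p-1$ times such that every $t\in[1,N]$ is within $N/(p-1)$ of one of them. Let $v$ be a unit vector orthogonal to the inputs at those times. Conditionally on these inputs, $u_t$ is Gaussian with mean in their span and covariance at most $\frac{2N}{(p-1)m_0}I$. Apply Markov's inequality to $\frac1N\sum_t\langle v,u_t\rangle^2$. ∎

In this example $m=n+m_0$ is a valid block length. Together with the requirement $N\ge d$, the proposition shows that for $k=1$ one needs $N\gtrsim(n+m_0)p\asymp\tau d$.

## 6 Conclusion

For Volterra series of fixed degree with independent inputs, the trajectory length needed to bound the sample covariance from below is of order $d+n\log n$. From degree two onward, least squares matches the rate for independent windows, even under misspecification. More generally, the cost of dependence is at most the block length times the spectral rank, up to an additive logarithm in the rank. Three questions remain open.

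**Growing degree.** Our constants grow at least exponentially in $k$, as do those obtained from hypercontractivity for independent data. We do not know the best joint dependence on degree and memory.

**Sparse models.** A sparse Volterra series may be learnable from a trajectory shorter than its memory. Blocking gives no information in that regime, so improving the bound of [6] at small sparsity needs a different argument.

**Other losses.** Parseval's identity ties our proof to the square loss. For logistic regression, the Hessian reweights each time step, which can destroy the low spectral rank.

## A Proof of Lemma 2.2

We follow the truncation and Gaussian smoothing argument of [12]. Minkowski's inequality gives $\|\operatorname{tr}W_b\|_2\le\sqrt K s$. Set
$$H=Ks/\varepsilon,\qquad W_b'=W_b\min\{1,H/\operatorname{tr}W_b\},\qquad Q'=\mathbb EW_b',\qquad\overline W=\frac1B\sum_bW_b'.$$
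For $z>0$ we have $1-\min\{1,1/z\}\le z/4$. So every unit vector $v$ satisfies
$$v^\top(Q-Q')v\le\frac{\mathbb E[v^\top W_1v\,\operatorname{tr}W_1]}{4H}\le\frac\varepsilon4.\tag{A.1}$$

Put $\lambda=\varepsilon/K$ and
$$F(\theta)=\lambda B\,\theta^\top(Q'-\overline W)\theta-\tfrac12\lambda^2BK(\theta^\top Q\theta)^2.$$
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\mathbb Ee^{F(\theta)}\le1$ for every $\theta$. Let $\pi_v=\mathcal N(v,I/s)$. By Markov's inequality, $\int e^F\,d\pi_0\le e^x$ with probability at least $1-e^{-x}$. On this event, the Donsker–Varadhan inequality gives
$$\int F\,d\pi_v\le x+\mathrm{KL}(\pi_v\,\|\,\pi_0)=x+s/2$$
for all unit $v$ simultaneously.

Under $\pi_v$, the form $\theta^\top Q\theta$ is a sum of squares of Gaussian variables and has mean at most $2$. By Minkowski's inequality its second moment is at most $12$. Therefore
$$v^\top(Q'-\overline W)v+\frac{\operatorname{tr}(Q'-\overline W)}s\le6\lambda K+\frac{x+s/2}{\lambda B}\le7\varepsilon.\tag{A.2}$$

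The variables $\operatorname{tr}W_b'/s$ lie in $[0,K/\varepsilon]$ and have second moment at most $K$. By Bernstein's inequality, with probability at least $1-e^{-x}$,
$$\frac{\operatorname{tr}(\overline W-Q')}s\le\sqrt{\frac{2Kx}B}+\frac{Kx}{3\varepsilon B}\le2\varepsilon.\tag{A.3}$$
Add (A.1), (A.2) and (A.3), and use $W_b\succeq W_b'$. ∎

## B Hypercontractivity for Independent Inputs

This is the usual induction behind Bonami's lemma; see [4, 10]. Let $h_0=1,h_1,\dots$ be the orthonormal polynomials of degree at most $k$ for the input law. For $f=\sum_\alpha f_\alpha\prod_ih_{\alpha_i}(u_i)$ in finitely many i.i.d. entries $u_i$, we claim that
$$\|f\|_4^2\le\sum_\alpha(4\sqrt{K_0})^{|\operatorname{supp}\alpha|}f_\alpha^2.\tag{B.1}$$

Single out one entry $u$ and write $f=g+\sum_{a\ge1}h_a(u)g_a$, where $g$ and the $g_a$ do not depend on $u$. Put $G^2=\sum_ag_a^2$ with $G\geq 0$. Conditionally on the other entries, $f-g$ has mean zero, variance $G^2$ and fourth moment at most $K_0G^4$. By Cauchy–Schwarz, its third absolute moment is at most $\sqrt{K_0}\,G^3$. Hence
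$$\mathbb E_uf^4\le g^4+6g^2G^2+4\sqrt{K_0}\,|g|G^3+K_0G^4\le g^4+8g^2G^2+3K_0G^4\le\big(g^2+4\sqrt{K_0}\,G^2\big)^2.$$
Minkowski's inequality gives
$$\|f\|_4^2\le\|g\|_4^2+4\sqrt{K_0}\sum_a\|g_a\|_4^2,$$
and (B.1) follows by induction on the number of entries.

If $f$ has total degree at most $k$, only indices with $|\operatorname{supp}\alpha|\le k$ occur. Squaring (B.1) then gives $\mathbb Ef^4\le(16K_0)^k(\mathbb Ef^2)^2$. ∎
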